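# Global Identifiability for All Edge Weights in Single-Input Consensus Networks Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-input consensus network on a tree, sensors can always be placed so that every vector of positive edge weights is identifiable. We ask which undirected graphs admit such a placement at all. We first show that one exists, and give an algorithm for it, whenever the nodes at any two consecutive distances from the input induce a forest. This class contains trees, even cycles and grids driven at a corner. We then show that the existence question is complete for the universal theory of the reals, and hence coNP-hard, even for bipartite graphs that are one edge away from this class and have all nodes within distance four of the input. No limit is placed on the number of sensors. We also exhibit a fully measured 49-node network in which every rational weight vector is identifiable but some real one is not.

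## I. Introduction

Sensors in a networked dynamic system are usually installed before its parameters are known, and they stay in place while the parameters drift. It is therefore desirable that a placement make the model identifiable for *every* admissible parameter value. Nabavi, Chakrabortty and Khargonekar [1] obtained this guarantee for single-input consensus networks on trees. They noted that their method becomes intractable on general cyclic graphs, and proposed the extension as future work.

On a graph with cycles, another question comes before that of where the sensors should go: *does any placement give the guarantee?* To see that it may not, take a triangle driven at node 1, with $w_{12}=w_{13}=1$. The transfer functions to the three nodes are

$$X_1(s)=\frac{s+1}{s(s+3)},\qquad X_2(s)=X_3(s)=\frac1{s(s+3)}. \tag{1}$$

None depends on $w_{23}$, so even measuring every node is not enough. On a cycle of length four, in contrast, two sensors identify all positive weights.

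We give two results on this question.

- Theorem 1 extends the guarantee of [1] to every graph in which the nodes at any two consecutive distances from the input induce a forest.
- Theorem 2, the main result, shows that with one more edge the question becomes ∀ℝ-complete. That is, it is as hard as deciding that a system of polynomial equations has no real solution. The intractability noted in [1] thus belongs to the problem itself.

Earlier work on this model gives sufficient conditions. The journal paper [2] also gives a sufficient placement for single-input networks. We know it through its description in [3], and make no claim about how its class of graphs compares with that of Theorem 1. Van Waarde, Tesi and Camlibel [3] prove identifiability for all weights when the nodes that are both excited and measured form a zero forcing set. With one input, this covers only a path driven at an end. Exact graph conditions are known when every node is excited and the edges carry independent transfer functions, both generically [4] and for all parameters [5]. Theorem 2 shows that efficiently checkable exact conditions cannot be expected in the setting of [1].

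∀ℝ-hardness has been proved for identification problems in structural causal models [6] and hidden Markov models [7]. Those reductions encode equations using numerical data supplied with the instance. Here the instance is only a graph and an input node, and every weight is free.

We borrow several ideas. Equilibrium stresses come from rigidity theory [8], and the loss of information through equitable partitions is familiar from controllability [9]. Our reduction starts from a problem of Abrahamsen, Adamaszek and Miltzow [10]. It follows the principle, made general in [11], that addition and one curved constraint suffice for hardness. Its inversion step uses the difference of squares behind Peaucellier's linkage.

Sections II and III fix the notation and the problem. Section IV gives the placement algorithm, and Section V proves the main result. Section VI presents examples, Section VII settles the question for graphs with regular generations, and Section VIII concludes.

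## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n$ nodes, rooted at node 1. A weight vector $W$ assigns a number $w_{qv}=w_{vq}>0$ to each edge, and $L=L(W)$ is the weighted Laplacian.

As in [1], the *generation* $S_d$ is the set of nodes at distance $d$ from the root. If $q\in S_d$ is adjacent to $v\in S_{d+1}$, then $q$ is a *parent* of $v$ and $v$ is a *child* of $q$. A node may have several parents. Let $\mathcal G_d$ be the subgraph induced by $S_d\cup S_{d+1}$. We call $\mathcal G$ *generation-acyclic* if no edge lies within a generation and every $\mathcal G_d$ is a forest. The first requirement says that $\mathcal G$ is bipartite. It is part of the hypothesis of Theorem 1, and the brief descriptions of the class in the abstract and introduction must be read with this restriction. Odd cycles, for example, are excluded.

The class ∃ℝ consists of the problems reducible in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. The class ∀ℝ consists of their complements. It is known that NP ⊆ ∃ℝ [12]. We use one published result.

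**ETR-INV** [10, Definition 5 and Theorem 7]. *It is ∃ℝ-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$.*

## III. Problem Formulation

We study the model of [1],

$$\dot{\mathbf x}(t)=-L(W)\mathbf x(t)+\mathbf e_1u(t),\qquad \mathbf x(0)=0. \tag{2}$$

The graph is known, $W$ is unknown, and the states in a sensor set $\mathcal S\subseteq\mathcal V$ are measured exactly. Let $X_v(s)=[(sI+L)^{-1}]_{v,1}$ be the transfer function to node $v$. These rational functions are the unique solution of the *node equations*

$$sX_v+\sum_{q\sim v}w_{qv}(X_v-X_q)=\begin{cases}1,&v=1,\\0,&v\ne1.\end{cases} \tag{3}$$

Primes denote the same quantities for a second weight vector $W'$.

**Definition 1.** Following [1], [13], $W$ and $W'$ are *indistinguishable* if $X_v=X'_v$ for all $v\in\mathcal S$. The vector $W$ is *globally identifiable* if no $W'\neq W$ is indistinguishable from it. We call $\mathcal S$ *valid* if every $W$ is globally identifiable. The rooted graph $\mathcal G$ is *identifiable* if it has a valid sensor set.

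**Remark.** Adding sensors preserves validity. Hence $\mathcal G$ is identifiable if and only if $\mathcal S=\mathcal V$ is valid.

Our problem is to decide whether a given rooted graph is identifiable.

## IV. A Sensor Placement Algorithm for Generation-Acyclic Graphs

### A. The Placement and Its Guarantee

We begin with two lemmas that hold on any graph. The first is the familiar extension of [1, Lemma 1].

**Lemma 1.** *For $v\in S_d$, we have $X_v=P_vs^{-d-1}+O(s^{-d-2})$ as $s\to\infty$, where $P_1=1$ and, for $v\ne1$,*

$$P_v=\sum_{q\text{ parent of }v}w_{qv}P_q>0. \tag{4}$$

*Proof.* Expand $(sI+L)^{-1}=\sum_{j\ge0}(-L)^js^{-j-1}$. The entry $[(-L)^j]_{v,1}$ vanishes for $j<d$. For $j=d$ it is the sum, over the shortest paths from 1 to $v$, of the products of their weights. Grouping the paths by their last edge gives (4). ∎

A *stress* of $W$ is a vector $\delta\in\mathbb R^{\mathcal E}$ such that, identically in $s$,

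$$\sum_{q\sim v}\delta_{qv}(X_v-X_q)=0\qquad\text{for all }v\in\mathcal V. \tag{5}$$

**Lemma 2.** *With every node measured, $W$ is globally identifiable if and only if it has no nonzero stress. If $q$ is the only parent of $v$, then every stress has $\delta_{qv}=0$.*

*Proof.* If $X'=X$, subtracting the node equations shows that $W'-W$ is a stress. Conversely, if $\delta$ is a stress, then $X$ also solves (3) for $W+\varepsilon\delta$, which is positive for small $\varepsilon$. Finally, if $v\in S_d$ has the single parent $q$, the coefficient of $s^{-d}$ in (5) is $-\delta_{qv}P_q$. ∎

A *family* is a connected component of some $\mathcal G_d$ that has at least one edge. Its *single-parent children* are its nodes in $S_{d+1}$ that have exactly one parent.

**Algorithm 1** (sensor placement for generation-acyclic graphs).

1. Put a sensor at node 1.
2. In each family that has single-parent children, skip one of them and put sensors at the others.

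On a tree, a family is a parent together with its children, and we recover the algorithm of [1].

**Example 1.** On an even cycle, the family of the root has two single-parent children, and every other family has at most one. The algorithm measures the root and one of its neighbors.

**Theorem 1.** *If $\mathcal G$ is generation-acyclic, every sensor set produced by Algorithm 1 is valid.*

*Proof.* Let $W$ and $W'$ be indistinguishable. Call a node $v$ *settled* if $X_v=X'_v$, and an edge *settled* if its two weights agree. We prove by induction on $d$ that all nodes of $S_0\cup\dots\cup S_d$, and all edges among them, are settled. The sensor at node 1 gives the case $d=0$.

**Step 1: Three identities.** Let $q\in S_d$. By (3) and the induction hypothesis,

$$\sum_v w_{qv}(X_q-X_v)=\sum_v w'_{qv}(X_q-X'_v),$$

where $v$ runs over the children of $q$. Comparing coefficients of $s^{-d-1}$, and then cancelling the terms in $X_q$, we get

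$$\sum_v w_{qv}=\sum_v w'_{qv},\qquad \sum_v w_{qv}X_v=\sum_v w'_{qv}X'_v. \tag{6}$$

If $v\in S_{d+1}$ is settled, then (4) gives

$$\sum_{q\text{ parent of }v}(w_{qv}-w'_{qv})P_q=0. \tag{7}$$

**Step 2: Sweeping a family.** Each family in $\mathcal G_d$ is a tree. Take its skipped node as a pivot, or any of its nodes in $S_d$ if none was skipped. Call a neighbor of a node in the family *outer* if it is farther from the pivot. Each node has at most one neighbor in the family that is not outer.

We visit the nodes in order of decreasing distance from the pivot. We show that each visited node is settled, together with its edges and neighbors in the family.

Suppose the node is $q\in S_d$. It is settled, and so are its outer neighbors and the edges to them. If one neighbor remains, the first identity in (6) settles the edge to it. The second then settles that neighbor, since the weight is positive.

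Suppose the node is $v\in S_{d+1}$. Its neighbors in the family lie in $S_d$ and are settled. If $v$ has an outer neighbor, then $v$ was settled when that neighbor was visited. Otherwise $v$ is a single-parent child other than the pivot, so it has a sensor. In both cases (7) applies and settles the remaining edge, if there is one.

Every node of $S_{d+1}$ belongs to a family in $\mathcal G_d$, which completes the induction. ∎

### B. Number of Sensors

If the families have $c_1,c_2,\dots$ single-parent children, Algorithm 1 uses

$$1+\sum_i\max(c_i-1,0) \tag{8}$$

sensors. As in [1], this number need not be the minimum.

## V. The Complexity of Guaranteeing Identifiability

### A. Main Result

We construct graphs in which one ring violates the hypothesis of Theorem 1. The ring can carry a stress exactly when a prescribed system of quadratic equations is solvable.

A *layout* consists of:

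- integers $k\ge2$ and $M\ge7$;
- $3k$ nodes called *ports*, divided into ordered triples $T_1,\dots,T_k$;
- a forest $\mathcal F$ on the ports and some further *bottom nodes*, in which every edge joins a port to a bottom node and no bottom node is isolated.

A *private leaf* of a port is a bottom node adjacent to that port only. A port is *fixed at $j$* if its neighbors in $\mathcal F$ are exactly $M-1+j$ private leaves. We require the ports of $T_1$ to be fixed at $(-2,1,1)$ and those of $T_2$ at $(2,-1,-1)$.

A *sharing* assigns a number $p_{tz}>0$ to each edge of $\mathcal F$, with $\sum_tp_{tz}=1$ at each bottom node $z$. The *value* of port $t$ is

$$\mu_t=1-M+\sum_zp_{tz}. \tag{9}$$

A port fixed at $j$ always has value $j$. The sharing is *balanced* if

$$\sum_{t\in T_i}\mu_t=0,\qquad \sum_{t\in T_i}\mu_t^2=6,\qquad i=1,\dots,k. \tag{10}$$

The *graph of the layout* is obtained from $\mathcal F$ as follows.

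1. Add a cycle $g_1r_1g_2r_2\cdots g_kr_kg_1$, called the *ring*.
2. Add the root 1 and join it to every $g_i$.
3. Join $r_i$ to the three ports of $T_i$.
4. Attach two leaves $f_1,f_2$ to $g_1$.

Thus $S_1=\{g_1,\dots,g_k\}$ and $S_2=\{r_1,\dots,r_k,f_1,f_2\}$. The ports form $S_3$ and the bottom nodes form $S_4$.

For $t\in T_i$, write $a_t=w_{r_it}$. Extend these numbers by zeros on $S_4$ to a vector $\mathbf a$ indexed by $S_3\cup S_4$. Let $K$ be the principal submatrix of $L$ on $S_3\cup S_4$. It is positive definite, and $K\mathbf 1=\mathbf a$.

**Lemma 3.** *If the graph of a layout is not identifiable, the layout has a balanced sharing.*

*Proof.* By Lemma 2, some $W$ has a stress $\delta\ne0$.

**Step 1: The stress lives on the ring.** By Lemma 2, $\delta$ vanishes outside the ring and $\mathcal F$. Adjacent nodes lie in different generations, so their transfer functions differ by Lemma 1. Hence (5) forbids a node with exactly one incident edge in the support of $\delta$. Since $\mathcal F$ is a forest, the support is exactly the ring.

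At $g_i$, the leading coefficient of (5) shows that the two nonzero entries of $\delta$ sum to zero. Equation (5) then says that the two ring neighbors of $g_i$ have the same transfer function. So all the $X_{r_i}$ coincide.

Put $\varphi_v=X_v/X_{r_1}$, $P=P_{r_1}$ and $b_i=w_{1g_i}$. By (5) at the nodes $r_i$, the functions $\varphi_{g_i}-1$ are constant multiples of one another. By Lemma 1, there is therefore one rational function $F(s)=s+O(1)$ with

$$\varphi_{r_i}=1,\qquad \varphi_{g_i}=1+\gamma_iF,\qquad \gamma_i=b_i/P. \tag{11}$$

The node equation at $r_i$ says that $s+\sum_{t\in T_i}a_t(1-\varphi_t)$ is a constant multiple of $F$. Since $\varphi_t=a_t/s+O(s^{-2})$, the constant is 1:

$$F=s+\sum_{t\in T_i}a_t(1-\varphi_t)\qquad\text{for every }i. \tag{12}$$

**Step 2: $F$ has at most two finite poles.** Let $\nu_j=w_{g_1f_j}$, so that $\varphi_{f_j}=\nu_j\varphi_{g_1}/(s+\nu_j)$. Put

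$$Z(s)=\frac{\nu_1s}{s+\nu_1}+\frac{\nu_2s}{s+\nu_2}. \tag{13}$$

Let $Z_1=Z$, and let $Z_i=0$ for $i\ge2$. Let $\omega_i$ be the sum of the two ring weights at $g_i$. The node equation at $g_i$, divided by $\gamma_iX_{r_1}$, is

$$P(\varphi_1-1)=\frac{s+Z_i}{\gamma_i}+(s+Z_i+\omega_i+b_i)F. \tag{14}$$

Subtracting the cases $i=1$ and $i=2$ gives

$$(Z+\omega_1+b_1-\omega_2-b_2)F=\Big(\frac1{\gamma_2}-\frac1{\gamma_1}\Big)s-\frac Z{\gamma_1}. \tag{15}$$

Multiply by $(s+\nu_1)(s+\nu_2)$. The right side becomes a polynomial. The coefficient of $F$ becomes a polynomial of degree at most two, which is nonzero because $Z$ is not constant. This proves the claim.

**Step 3: A sharing.** On $S_3\cup S_4$, the node equations give $\varphi=(sI+K)^{-1}\mathbf a$. Summing (12) over $i$, we obtain

$$kF=ks+\mathbf 1^T\mathbf a-\sum_\lambda\frac{\|\Pi_\lambda\mathbf a\|^2}{s+\lambda},$$

where the $\Pi_\lambda$ are the spectral projections of $K$. By Step 2, at most two of the vectors $\Pi_\lambda\mathbf a$ are nonzero. Thus $(K-\lambda_1I)(K-\lambda_2I)\mathbf a=0$ for some $\lambda_1,\lambda_2>0$.

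Multiplying $W$ by $\tau>0$ replaces $X(s)$ by $\tau^{-1}X(s/\tau)$ and preserves stresses. We may therefore assume $\lambda_1\lambda_2=1$. Put $h=(\lambda_1+\lambda_2)/2$. Applying $K^{-1}$ to the last identity gives

$$K\mathbf a=2h\,\mathbf a-\mathbf 1. \tag{16}$$

Set $p_{tz}=w_{tz}a_t$. Row $z$ of (16) reads $\sum_tp_{tz}=1$, so $p$ is a sharing. Row $t$ reads $a_t^2+\sum_zp_{tz}=2ha_t-1$. With $y_t=a_t-h$ and $Q=h^2-M$, this is

$$y_t^2=Q-\mu_t. \tag{17}$$

**Step 4: The sharing is balanced.** The coefficients of $s^0$ and $s^{-1}$ in (12) show that $\sum_{t\in T_i}a_t$ and $\sum_{t\in T_i}a_t^2$ do not depend on $i$. Let $\sigma_1,\sigma_2,\sigma_3$ denote the elementary symmetric functions of a triple. Then $\sigma_1(y)$ and $\sigma_2(y)$ are the same on all triples. For the entrywise square $y^2$ we have

$$\begin{aligned}\sigma_1(y^2)&=\sigma_1(y)^2-2\sigma_2(y),\\ \sigma_2(y^2)&=\sigma_2(y)^2-2\sigma_1(y)\sigma_3(y),\\ \sigma_3(y^2)&=\sigma_3(y)^2.\end{aligned} \tag{18}$$

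By (17), both $T_1$ and $T_2$ have $\sigma_1(y^2)=3Q$ and $\sigma_2(y^2)=3Q^2-3$. Their values of $\sigma_3(y^2)$ are $Q^3-3Q+2$ and $Q^3-3Q-2$, so their values of $\sigma_3(y)$ differ. The second identity in (18) therefore forces $\sigma_1(y)=0$.

It follows that $\sigma_1(y^2)$ and $\sigma_2(y^2)$ are the same on all triples. By (17), so are $\sum\mu_t$ and $\sum\mu_t^2$. On $T_1$ these equal 0 and 6, which proves (10). ∎

**Note.** Since $\sigma_1(y)=0$, (18) also gives $(3Q)^2=4(3Q^2-3)$. As $3Q=\sigma_1(y^2)\ge0$, we get $Q=2$ and $h=\sqrt{M+2}$.

**Lemma 4.** *If a layout has a balanced sharing, its graph is not identifiable.*

*Proof.* We construct weights that have a nonzero stress. Put $h=\sqrt{M+2}\ge3$ and

$$\chi(s)=s^2+2hs+1=(s+\lambda_1)(s+\lambda_2),\qquad 0<\lambda_1<\lambda_2.$$

**Step 1: Weights below the ring.** By (10), the values on each triple can be written as $2\cos(2\theta+4\pi j/3)$, $j=0,1,2$, for some $\theta$. Let the corresponding numbers $y_t$ be $2\sin(\theta+2\pi j/3)$. Then $y_t^2=2-\mu_t$, and each triple has $\sum y_t=0$ and $\sum y_t^2=6$.

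Choose the positive weights $a_t=h+y_t$ and $w_{tz}=p_{tz}/a_t$. They satisfy (16). Together with $K\mathbf 1=\mathbf a$, this gives

$$(sI+K)(s\mathbf a+\mathbf 1)=\chi\,\mathbf a.$$

Set $\varphi_{r_i}=1$, and set $\varphi=(s\mathbf a+\mathbf 1)/\chi$ on $S_3\cup S_4$. Then $\varphi$ satisfies the node equations on $S_3\cup S_4$. Each triple has $\sum a_t=3h$ and $\sum a_t(2h-a_t)=3h^2-6$. Hence (12) holds for every $i$ with

$$F(s)=s+\frac{s(3hs+3h^2-6)}{\chi(s)}=\frac{s(s^2+5hs+3h^2-5)}{\chi(s)}. \tag{19}$$

**Step 2: Weights of the two leaves.** For $\kappa>0$, consider the monic cubic $R=(\kappa+F)\chi$. We have

$$R(0)=\kappa,\qquad R(-\lambda_j)=-3h\lambda_j\,(h-2/h-\lambda_j).$$

Since $\lambda_1<1<h-2/h<\lambda_2$, the signs of $R$ at $0,-\lambda_1,-\lambda_2,-\infty$ alternate. Thus $R=(s+\nu_0)(s+\nu_1)(s+\nu_2)$, where

$$0<\nu_0<\lambda_1<\nu_1<\lambda_2<\nu_2$$

and the $\nu_j$ depend continuously on $\kappa$. Now

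$$\frac{\kappa s-\nu_0F}{\kappa+F}=\frac{\kappa\,\chi(s)}{(s+\nu_1)(s+\nu_2)}-\nu_0=\sum_{j=1}^2m_j\frac{\nu_js}{s+\nu_j}. \tag{20}$$

The last form is available because the function vanishes at 0 and is bounded at infinity. Comparing residues gives

$$m_1=\frac{-\kappa\chi(-\nu_1)}{\nu_1^2(\nu_2-\nu_1)}>0,\qquad m_2=\frac{\kappa\chi(-\nu_2)}{\nu_2^2(\nu_2-\nu_1)}>0.$$

We want $m_1=m_2$, that is, a zero of

$$\psi(\kappa)=\sum_{j=1}^2\frac{\chi(-\nu_j)}{\nu_j^2}=2-2h\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)+\frac1{\nu_1^2}+\frac1{\nu_2^2}.$$

As $\kappa\to\infty$, we have $R/\kappa\to\chi$. So $\nu_1\to\lambda_2$, $\nu_2\to\infty$ and $\psi\to1$.

As $\kappa\to0$, the numbers $\nu_1,\nu_2$ tend to the roots of $\nu^2-5h\nu+3h^2-5$. The sum of their reciprocals tends to $\rho=5h/(3h^2-5)$. For $h\ge3$ we have $\rho<1$ and $2h\rho>10/3$. The limit of $\psi$ is therefore at most $2-2h\rho+\rho^2<0$.

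Hence $\psi$ has a zero. Fix such a $\kappa$, write $m=m_1=m_2$, and give the edge $g_1f_j$ the weight $\nu_j$. In the notation (13), equation (20) becomes

$$mZ\,(\kappa+F)=\kappa s-\nu_0F. \tag{21}$$

**Step 3: Weights on and above the ring.** Put

$$c=1+\frac1m,\qquad P=c\kappa(\kappa+\nu_0),\qquad \gamma_1=\frac1\kappa,\qquad \gamma_i=\frac1{c\kappa}\quad(i\ge2).$$

Give the edge from the root to $g_i$ the weight $b_i=P\gamma_i$. Give both ring edges at $g_i$ the weight $1/(2\gamma_i)$, so that $\omega_i=1/\gamma_i$. Set $\varphi_{g_i}=1+\gamma_iF$ and $\varphi_{f_j}=\nu_j\varphi_{g_1}/(s+\nu_j)$. The node equations then hold at $f_1$ and $f_2$, and by (12) at every $r_i$.

With these weights,

$$\omega_1+b_1-\omega_2-b_2=\frac{\nu_0}m,\qquad \frac1{\gamma_2}-\frac1{\gamma_1}=\frac\kappa m,$$

so (15) is the same equation as (21). Consequently the right side of (14) does not depend on $i$. We use (14) to define $\varphi_1$, and the node equations hold at every $g_i$.

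Thus $(sI+L)\varphi$ is a multiple of $\mathbf e_1$. Hence $\varphi$ equals $X$ times a nonzero rational function.

**Step 4: The stress.** Going around the ring, let $\delta$ be alternately plus and minus the edge weight. Let $\delta=0$ elsewhere. We check (5) with $\varphi$ in place of $X$. At each ring node the two terms are $F/2$ and $-F/2$. So $\delta$ is a nonzero stress, and Lemma 2 applies. ∎

**Lemma 5.** *From an instance of ETR-INV one can construct, in polynomial time, a layout that has a balanced sharing if and only if the instance is solvable. The integer $M$ and the degrees in $\mathcal F$ are bounded by an absolute constant.*

*Proof.*

**Step 1: Open ranges.** For each variable $\xi$, add four variables and the equations

$$\xi_1\xi_2=1,\qquad \xi_3\xi_4=1,\qquad 2\xi+3=2\xi_1+2\xi_2,\qquad 4-\xi=\xi_3+\xi_4.$$

For positive variables these force $1/2\le\xi\le2$. Conversely, for such $\xi$ the required sums $\xi_1+\xi_2$ and $\xi_3+\xi_4$ lie in $[2,7/2]$, so the new variables can be chosen in $(1/4,4)$. Thus every positive solution of the enlarged system solves the instance, and a solvable instance gives a solution in $(1/4,4)$.

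**Step 2: Linear equations on an arc.** Let $\Gamma$ be the set of $(\alpha,\beta,\zeta)$ with

$$\alpha+\beta+\zeta=0,\qquad \alpha^2+\beta^2+\zeta^2=6,$$

$$1<\alpha<2,\qquad 0<\beta<1,\qquad -2<\zeta<-1.$$

Each $\beta\in(0,1)$ gives exactly one point of $\Gamma$, through $2\alpha+\beta=\sqrt{12-3\beta^2}$. Any one coordinate determines the point, since it fixes the sum and the sum of squares of the other two, whose order is prescribed.

Represent each variable by a point of $\Gamma$, with $\xi=4\beta$. Replace each equation $\xi\xi'=1$ by two new points of $\Gamma$, with subscripts $+$ and $-$, and the equations

$$\begin{gathered}1601\,\beta_+=320\xi+20\xi',\qquad 1599\,\beta_-=320\xi-20\xi',\\ 1601\,(2\alpha_++\beta_+)=1599\,(2\alpha_-+\beta_-).\end{gathered} \tag{22}$$

Both sides of the third equation are positive. Squaring it and using the first two shows that it is equivalent to

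$$4(1601^2-1599^2)=(320\xi+20\xi')^2-(320\xi-20\xi')^2.$$

This is $25600=25600\,\xi\xi'$. Moreover, for $\xi,\xi'\in(1/4,4)$ the first two equations give $\beta_\pm\in(0,1)$.

The instance is therefore equivalent to a linear system in the first two coordinates of points of $\Gamma$. By repeating terms, write each equation as a sum of coordinates with signs $\pm1$, set equal to an integer. The number of terms and the integer are bounded by an absolute constant.

**Step 3: Using each coordinate once.** For each occurrence $o$ of a coordinate in these sums, create points $A_o^+\in\Gamma$ and $A_o^-\in-\Gamma$. Replace the system by the following equations.

- (a) Each original equation, with the term $o$ replaced by the same coordinate of $A_o^+$ if its sign is $+$, and of $A_o^-$ if its sign is $-$. All coefficients are now $+1$.
- (b) Each equation of (a), with $A_o^+$ and $A_o^-$ interchanged and the right side negated.
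- (c) For each $o$, take whichever of the first two coordinates $o$ does not use. Its values at $A_o^+$ and $A_o^-$ sum to zero.
- (d) Order the occurrences belonging to each original point cyclically. For each $o$ with successor $o'$, the third coordinates of $A_o^+$ and $A_{o'}^-$ sum to zero.

Equation (c) says that $A_o^-=-A_o^+$. Then (d) says that all the $A_o^+$ belonging to one original point coincide. So the new system is equivalent to the old one. Every coordinate of every new point occurs in exactly one equation, with coefficient 1.

**Step 4: The forest.** Make each new point a triple and each of its coordinates a port $t$. The definition of $\pm\Gamma$ restricts this coordinate to an interval $(j_t,j_t+1)$ with $j_t\in\{-2,-1,0,1\}$. Give $t$ exactly $M-1+j_t$ private leaves and one further bottom neighbor $z_t$.

For each equation $\sum_{t\in J}\mu_t=b$ of Step 3, add one more triple. Fix two of its ports at 1. Join its third port $t^*$ to all the $z_t$ with $t\in J$, and give it

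$$M-3+b-\sum_{t\in J}(1+j_t)$$

private leaves. A sufficiently large absolute constant $M$ makes all these counts nonnegative. Finally, add the required triples $T_1$ and $T_2$. The result is a forest, because each coordinate occurs in only one equation.

A sharing amounts to a free choice of $p_{tz_t}\in(0,1)$ for each coordinate port. By (9),

$$\mu_t=j_t+p_{tz_t},\qquad \mu_{t^*}=-2+b-\sum_{t\in J}\mu_t.$$

A triple of coordinate ports satisfies (10) exactly when its values lie on the prescribed arc $\pm\Gamma$. The triple $(1,1,\mu_{t^*})$ satisfies (10) exactly when $\mu_{t^*}=-2$, that is, when its equation holds. Balanced sharings therefore correspond to solutions of the system of Step 3. ∎

**Theorem 2.** *For the model (2), deciding whether a rooted graph has a valid sensor set is ∀ℝ-complete. So is deciding whether a given sensor set is valid. Both statements remain true for bipartite graphs with all of the following properties:*

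1. *every node is within distance four of the input;*
2. *the degrees of the nodes other than the input are bounded by an absolute constant;*
3. *deleting one suitable edge leaves a generation-acyclic graph.*

*Proof.* The function $X_v-X'_v$ has a realization of order $2n$. Hence $\mathcal S$ is invalid exactly when there are positive $W\ne W'$ with

$$[L(W)^j]_{v,1}=[L(W')^j]_{v,1}\qquad(v\in\mathcal S,\ 0\le j<2n).$$

Introducing the vectors $L(W)^j\mathbf e_1$ and $L(W')^j\mathbf e_1$ as unknowns turns this into a quadratic system of polynomial size. Both problems therefore lie in ∀ℝ.

By Lemmas 3–5, an instance of ETR-INV is unsolvable if and only if the graph of its layout is identifiable, that is, if and only if $\mathcal V$ is valid. This proves hardness of both problems. The graph is bipartite and has properties 1 and 2. Deleting a ring edge leaves the generations unchanged and removes the only cycle in any $\mathcal G_d$, which gives property 3. ∎

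### B. Consequences for Placement

Unless P = ∃ℝ, no polynomial-time algorithm returns a valid sensor set when one exists and reports failure otherwise.

Unless NP = ∃ℝ, identifiable graphs also cannot be characterized by a certificate checkable in polynomial time, such as a forcing sequence or a system of disjoint paths. Such a characterization would give coNP ⊆ ∀ℝ ⊆ NP, and hence NP = coNP = ∃ℝ.

## VI. Examples

### A. Grids

Consider the $n_1\times n_2$ grid driven at the corner $(0,0)$. Its generations are the antidiagonals, and each $\mathcal G_d$ is a zigzag path. The single-parent children are the nodes on the two axes. A family has two of them exactly when $d+1<\min(n_1,n_2)$. By Theorem 1 and (8), the $\min(n_1,n_2)$ nodes of a shortest side through the input identify every positive weight vector.

### B. Sufficiency Versus Necessity

The hypothesis of Theorem 1 is not necessary. Attach a leaf 4 to node 2 of the triangle in Section I. By Lemma 2, a nonzero stress could involve only the edge $23$, and would force $X_2=X_3$. Lemma 1 would then give $w_{12}=w_{13}$. Subtracting the node equations at 2 and 3 would give $X_4=X_2$, contradicting Lemma 1. So attaching one leaf makes the triangle identifiable.

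### C. A Failure That No Rational Weights Reveal

Take the smallest layout, with $k=2$ and $M=7$. The ports of $T_1$ have $4,7,7$ private leaves, and those of $T_2$ have $8,5,5$. Its graph has 49 nodes and consists of $K_{2,3}$ with trees attached. The only sharing is balanced, so by Lemma 4 the graph has no valid sensor set.

Now let $W$ be any weight vector with a nonzero stress, scaled as in Lemma 3. The Note after that lemma gives $h=3$ and $Q=2$. On $T_2$, equation (17) gives $y^2=(0,3,3)$, and the $y_t$ sum to zero. The three edges from $r_2$ to its ports therefore have weights proportional to

$$3,\qquad 3+\sqrt3,\qquad 3-\sqrt3.$$

Thus, with all nodes measured, every rational weight vector on this graph is globally identifiable, even against real alternatives. No exact test at rational weights can reveal that the guarantee fails.

## VII. A Note on Graphs with Regular Generations

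Say that $\mathcal G$ has *regular generations* if any two nodes in the same generation have equally many parents and equally many children. Every distance-regular graph has this property. For such graphs the condition of Theorem 1 is exact.

**Proposition 1.** *A rooted graph with regular generations is identifiable if and only if it is generation-acyclic.*

*Proof.* Sufficiency is Theorem 1. For necessity, take all weights equal to 1. The vectors that are constant on each generation form an $L$-invariant subspace containing $\mathbf e_1$. Hence $X_v$ depends only on the generation of $v$.

If an edge lies within a generation, its indicator vector is a stress. If there is no such edge but some $\mathcal G_d$ contains a cycle, alternating the values $+1$ and $-1$ along that cycle gives a stress. In either case Lemma 2 applies. ∎

In particular, a cycle is identifiable exactly when its length is even, and no hypercube of dimension at least three is identifiable.

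## VIII. Conclusions

The guarantee of [1] extends, with a similar placement rule, to all generation-acyclic graphs. One edge beyond this class, deciding whether any placement provides it is ∀ℝ-complete.

The difficulty comes from demanding identifiability for *all* weights. In our hard graphs with every node measured, (12) confines the unidentifiable weight vectors to a hyperplane, so almost every weight vector is identifiable. Our reduction also needs cycles. It leaves open the complexity of testing a given sensor set, or of finding a smallest valid one, on a tree.
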